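# Testing the equality of conditional variance functions under rough designs: separation rates and the threshold for root-$n$ power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the comparison of the conditional variances of $k\ge2$ location-scale regression models with covariates in $[0,1]^d$. The means and variances are Hölder functions of orders $\alpha$ and $\beta$, the errors have bounded fourth moments, and the design densities are only bounded above and away from zero. For $d=1$, $\alpha>1/4$ and $\beta>1/2$, we give an asymptotically distribution-free test with nontrivial root-$n$ power in every continuous direction away from the null hypothesis. We then study $L_2$ separation when the differences between the variances have smoothness at least $\max(\beta,d/4)$. If $d\le2$, or if $\alpha,\beta\le1$, we determine the minimax exponent. It has six regimes. The upper and lower bounds agree up to constants in five of them, and up to an arbitrarily small power of $n$ in the remaining one. In every dimension, constant differences of order $n^{-1/2}$ can be detected uniformly if and only if $\alpha\ge d/4$ and $\beta\ge d/2$. All lower bounds hold with Gaussian errors independent of the covariates.

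**Key Words:** Conditional variance; local alternatives; minimax separation rate; moment matching; random design.

## 1 Introduction

Populations may differ in their dispersion as well as in their means. When a covariate is recorded, dispersions should be compared at equal values of that covariate. Two things stand in the way: the unknown regression functions have to be removed, and the samples are never observed at the same design points. In this paper we determine the joint cost of these two obstacles.

Consider $k\ge 2$ independent samples from the models
$$Y_j=m_j(X_j)+\sigma_j(X_j)\varepsilon_j,\qquad 1\le j\le k,\tag{1}$$
where $X_j$ has density $f_j$ on $[0,1]^d$ and $\varepsilon_j$ is independent of $X_j$, with mean 0 and variance 1. The sample sizes $n_j$ add up to $n$, and $n_j/n\to p_j>0$. Writing $v_j=\sigma_j^2$, the null hypothesis is
$$H_0:\ v_1=\dots=v_k .$$

Pardo-Fernández, Jiménez-Gamero and El Ghouch (2014), hereafter PJE, proposed six residual-based tests of $H_0$ for $d=1$. Their main results (Theorems 4 and 7, with Corollaries 5 and 8) give the limit laws under
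$$H_{1,n}:\ \sigma_j=\sigma_0(1+n^{-1/2}\delta_j),\qquad 1\le j\le k,$$
when $f_j$, $m_j$ and $\sigma_j$ are twice continuously differentiable. The null limits involve unknown quantities. Moreover, the functions $\delta_j$ enter only through the numbers $E\delta_j(X_j)$. For example, with two uniform designs and $\delta_1(x)=-\delta_2(x)=x-1/2$, all six limits are the same as under $H_0$. Jin (2016) treats the same hypothesis for two treatment groups by series estimation.

The minimax literature on variances mostly concerns a single sample. The effect of a rough mean on estimation was found by Wang *et al.* (2008) for fixed designs and by Shen *et al.* (2020) for random designs. Kotekal and Kundu (2023) obtained separation rates for testing homoscedasticity on a fixed grid. Estimation of a constant variance under a rough design density was studied by Robins *et al.* (2008) and Dobriban *et al.* (2026). Its minimax exponent was identified by Aronow and Lopatto (2026), who allow the error law to depend on the covariate. Hou and Li (2026) treat the difference of two regression functions at a point under rough designs. We know of no minimax result for $H_0$, where the means and the common variance are both nuisance functions.

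We improve the results of PJE in two steps.

- For $d=1$, Theorem 1 gives a test with a known null limit that detects $H_{1,n}$ whenever the continuous functions $\delta_j$ are not all equal. It needs smoothness above $1/4$ for the means, above $1/2$ for the common variance, and none for the designs.
- Theorems 2 and 3 show that these two thresholds are sharp in the minimax sense, and give the optimal exponent below them. They require the differences $v_j-v_l$ to have smoothness at least $d/4$. The upper bound below the thresholds also requires $d\le2$ or smoothness indices at most 1.

The main new finding is that the two obstacles compound. In three of the six regimes the rate is slower than the rate caused by either obstacle alone, and it is governed by clusters of four or six observations.

Section 2 defines the statistics. Section 3 deals with local alternatives and Section 4 with separation rates. Section 5 concludes, and the proofs are collected in the Appendix.

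We write $|x|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_2$ for the norm of $L_2[0,1]^d$. If $r$ is the largest integer smaller than $\alpha$, then $\|u\|_{(\alpha)}$ is the maximum of the supremum norms of the derivatives of $u$ of orders $0,\dots,r$ and of the $(\alpha-r)$-Hölder constants of those of order $r$. The largest power of 2 not exceeding $x$ is $[x]$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Limits are taken as $n\to\infty$.

## 2 The test statistics

### 2.1 A cumulative statistic

Let $d=1$. Divide $[0,1]$ into $M_n$ equal intervals, where $n/M_n\to\lambda\in(0,\infty)$. Call an interval *complete* if it contains at least two covariates of every sample. If interval $u$ is complete, let $V_{ju}$ be half the squared difference between the responses of the first two observations of sample $j$ that fall in it, and put
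$$D_u=(V_{1u}-V_{ku},\dots,V_{k-1,u}-V_{ku})'.$$
Otherwise put $D_u=0$. Define
$$T_n=\max_{u\le M_n}\Big\|\Big(\sum_{l\le M_n}D_lD_l'\Big)^{-1/2}\sum_{l\le u}D_l\Big\|,$$
with $T_n=\infty$ if the matrix is singular. Squared differences at nearby covariates are a classical tool (Müller *et al.*, 2003; Robins *et al.*, 2008), and partial sums were used to compare regression curves by Delgado (1993).

### 2.2 A quadratic statistic

Now let $d$ be arbitrary. Let $\alpha$, $\beta$ and $s$ be the smoothness indices of the means, the variances and the differences $v_j-v_l$, and let $L$ bound their norms. Throughout we take
$$\max(\beta,d/4)\le s\le\infty.\tag{2}$$
The condition $s\ge\beta$ loses nothing, since the differences always have smoothness $\beta$. Put
$$A=\frac d{2\alpha},\qquad B=\frac d\beta,\qquad S=2+\frac d{2s}\in[2,4].$$
Define $\kappa$ by Table 1, and set
$$\rho=n^{-\kappa},\quad h=\rho^{1/(2\alpha)},\quad H=\rho^{1/\beta},\quad a=nh^d,\quad b=nH^d,\quad N=\rho^{-S}.$$
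The last two columns of the table follow from $a=n^{1-\kappa A}$, $b=n^{1-\kappa B}$ and $N=n^{\kappa S}$. Every strict inequality in the last column holds by a fixed power of $n$.

**Table 1.** The six regions.

| Region | Definition | $\kappa$ | $N/n$ | Relations |
|---|---|---|---|---|
| I | $B\le S,\ A\le S$ | $1/S$ | $1$ | $a\ge1,\ b\ge1$ |
| II | $B\le S<A$ | $2/(S+A)$ | $a$ | $a<1\le ab$ |
| III | $B>S,\ A\le\frac{S+B}2$ | $2/(S+B)$ | $b$ | $b<1\le a$ |
| IV | $B>S,\ \frac{S+B}2<A\le\frac{S+4B}5$ | $6/(S+4A+B)$ | $a^4b$ | $a<1,\ b\le a^3$ |
| V | $B>S,\ \frac{S+4B}5<A\le B$ | $4/(S+A+2B)$ | $ab^2$ | $a^3<b\le a<1$ |
| VI | $S<B<A$ | $4/(S+2A+B)$ | $a^2b$ | $a<b,\ ab<1$ |

Squared increments of a mean over distance $h$, and increments of a variance over distance $H$, are of order $\rho$ when $\alpha,\beta\le1$. The number $N$ is an effective sample size.

Partition $[0,1]^d$ into dyadic *boxes* $Q$ of side $[N^{-1/d}]$, and into dyadic *blocks* $J$ of side $\ell$. Here $\ell=[\rho^{1/s}]$ if $s<\infty$ and $\ell=[1/(2L)]$ if $s=\infty$. By (2), for large $n$ each block is a union of boxes, and
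$$\rho^{-2}\le N\le\rho^{-4},\qquad N^2\ell^d\asymp\rho^{-4}.\tag{3}$$

To compare populations 1 and 2, take from each sample two disjoint subsamples with independent Poisson sizes of mean $n_j/3$. If there are not enough observations, accept $H_0$. Using the first subsamples, search each box for the following *pattern* of distinct observations. Subscripts indicate the population.

*Regions II, V and VI.* Four points with $|X_j-X_j'|\le h$ for $j=1,2$, $|X_1-X_2|\le H$ and $|X_1'-X_2'|\le H$. Put
$$D_Q=\tfrac12(Y_1-Y_1')^2-\tfrac12(Y_2-Y_2')^2.$$

*Regions III and IV.* Six points with $|X_1-X_2|\le H$, and with $X_j'$ and $X_j''$ within $h$ of $X_j$. Put
$$D_Q=(Y_1-Y_1')(Y_1-Y_1'')-(Y_2-Y_2')(Y_2-Y_2'').$$
Such products were used for variance estimation by Liitiäinen *et al.* (2010).

*Region I.* Fix an integer $r\ge\max(\alpha,\beta)$. Take disjoint small cubes around interior nodes of $[0,1]^d$ that are unisolvent for polynomials of degree $r$. The cubes should be so small that interpolation at any choice of one point per cube has uniformly bounded Lagrange weights. Rescale them to $Q$. The pattern consists of three points of each population in each small cube, which gives three sets of nodes per population. Let $\hat m_j'$ and $\hat m_j''$ interpolate the responses on the second and third sets. Interpolate $\{Y-\hat m_j'(X)\}\{Y-\hat m_j''(X)\}$ on the first set, and let $\hat v_j$ be the value of the interpolant at the centre of $Q$. Put $D_Q=\hat v_1-\hat v_2$.

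If a box contains several patterns, use the first in lexicographic order of the indices. If it contains none, put $D_Q=0$. Let $\bar D_J$ be the average of $D_Q$ over the boxes of $J$, and let $\bar D_J^*$ be the same average for the second subsamples. The statistic is
$$U_n=\ell^d\sum_J\bar D_J\bar D_J^*.$$

## 3 Asymptotics for the cumulative statistic

Fix $L\ge3$.

**Assumption (A):** For $1\le j\le k$,

- **(i)** $1/L\le f_j\le L$;
- **(ii)** $\|m_j\|_{(\alpha)}\le L$;
- **(iii)** $E(\varepsilon_j^4)\le L$;
- **(iv)** $\|v_j\|_{(\beta)}\le L$ and $v_j\ge1/L$.

In this section $f_j$, $m_j$ and the error laws do not vary with $n$. Let $\Omega$ be the covariance matrix of $(\xi_j-\xi_k)_{j<k}$, where the $\xi_j$ are independent with variances $\{E(\varepsilon_j^4)+1\}/2$. It is positive definite. Let $W$ be a standard Brownian motion in $\mathbb R^{k-1}$, and put
$$f_*=\frac1\lambda\prod_{j=1}^k\big\{1-(1+\lambda p_jf_j)e^{-\lambda p_jf_j}\big\}.$$

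**Theorem 1** *Let $d=1$ and suppose that (A)(i)–(iii) hold with $\alpha>1/4$.*

*(a) Suppose that $H_{1,n}$ holds with continuous $\delta_j$, and with a fixed $\sigma_0>0$ such that $\|\sigma_0^2\|_{(\beta)}<\infty$ for some $\beta>1/2$. Then*
$$T_n\xrightarrow{\mathcal L}\sup_{0\le x\le1}\big\|W\{\Psi(x)/\Psi(1)\}+\mu(x)\big\|,$$
*where*
$$\Psi(x)=\int_0^xf_*\sigma_0^4,\qquad \mu(x)=2\{\Psi(1)\Omega\}^{-1/2}\int_0^xf_*\sigma_0^2\,(\delta_j-\delta_k)_{j<k}.$$
*In particular, the null limit is $\sup_{t\le1}\|W(t)\|$.*

*(b) Reject $H_0$ when $T_n$ exceeds a fixed quantile of this null limit. In the setting of (a), the limiting power is strictly above the level unless $\delta_1=\dots=\delta_k$.*

*(c) If $\sigma_1,\dots,\sigma_k$ are fixed, positive, continuous and not all equal, then $T_n\to\infty$ in probability.*

Thus critical values require neither a bootstrap nor an estimated limit law, and no continuous direction is missed.

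## 4 Minimax separation rates

Let $\mathcal P_0$ consist of the models that satisfy (A) and $H_0$. Let $\mathcal P_1(r)$ consist of those that satisfy (A), have $\max_{j,l}\|v_j-v_l\|_2\ge r$, and in which every difference $\Delta=v_j-v_l$ satisfies
$$\|\Delta\|_{(s)}\le L\quad\text{if }s<\infty,\qquad\qquad \mathrm{Lip}(\Delta)\le L\|\Delta\|_2\quad\text{if }s=\infty.$$
The case $s=\infty$ is a uniform version of local alternatives. It allows constant differences and, for large $L$, the multiples of any given Lipschitz function. Taking the infimum over all possibly randomized tests, define
$$\mathcal R_n(r)=\inf_\phi\Big\{\sup_{\mathcal P_0}E\phi+\sup_{\mathcal P_1(r)}E(1-\phi)\Big\}.$$

**Theorem 2** *Assume (2). Suppose that $d\le2$, or that $\alpha,\beta\le1$, or that the indices lie in region I. For every $\epsilon>0$ there is $C$ such that $\limsup\mathcal R_n(Cn^{-\kappa})\le\epsilon$.*

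The test rejects when $U_n$ exceeds a large multiple of $\rho^2$ for some pair of populations. The next result shows that its exponent cannot be improved.

**Theorem 3** *Assume (2), with any $d\ge1$ and $\alpha,\beta>0$.*

*(a) Outside region IV, for every $\epsilon>0$ there is $c>0$ such that $\liminf\mathcal R_n(cn^{-\kappa})\ge1-\epsilon$.*

*(b) In region IV, $\mathcal R_n(n^{-\kappa'})\to1$ for every $\kappa'>\kappa$.*

*Both statements remain true if the errors are known to be standard normal and, when $s=\infty$, the differences $v_j-v_l$ are known to be constant.*

Outside region I we have $N<n$, that is, $\kappa<1/S$. This gives a threshold in every dimension.

**Corollary 4** *Assume (2), with any $d$, $\alpha$ and $\beta$. The classical testing rate $n^{-1/S}=n^{-2s/(4s+d)}$ is attainable, in the sense of Theorem 2, if and only if $A\le S$ and $B\le S$. For $s=\infty$, and also for constant differences, the rate $n^{-1/2}$ is attainable if and only if $\alpha\ge d/4$ and $\beta\ge d/2$.*

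Region II shows the cost of rough means alone. For $s=\infty$ its exponent is $4\alpha/(4\alpha+d)$, which is familiar from the estimation of a constant variance. Region III shows the cost of a rough common variance alone. In regions IV–VI we have $N<\min(na,nb)$, so $\kappa$ is smaller than both $2/(S+A)$ and $2/(S+B)$. For instance, let $d=1$, $s=\infty$, $\alpha=1/12$ and $\beta=1/4$. The two separate exponents are $1/4$ and $1/3$, while the true one is $2/9$.

## 5 Conclusions

With one covariate, conditional variances can be compared at the root-$n$ rate, in every continuous direction, under far less smoothness than PJE assume. Below the thresholds, and under the conditions of Theorem 2, the optimal exponent is determined by the number of clusters that remove both means and match the two designs.

Three questions remain open: differences of smoothness $s<d/4$; the upper bound outside region I when $d\ge3$ and $\max(\alpha,\beta)>1$; and a possible subpolynomial factor in region IV. Our lower bounds use rough densities, so smooth designs may permit faster rates. The test based on $U_n$ needs $\alpha,\beta,s$ and $L$. We have not studied finite samples, and we do not claim that $T_n$ is more powerful than the tests of PJE in the directions that those tests detect.

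## 6 Appendix

Throughout, $n$ is large.

### 6.1 Preliminary results for the upper bound

**Lemma 5** *Under (A)(i), each box contains a pattern with probability at least $c$.*

**Proof** The covariates of each Poisson subsample contain a homogeneous Poisson process of intensity $cn$. We use repeatedly that the union of $M$ independent events, each of probability at least $p$, has probability at least $c\min(1,Mp)$. Sides of cubes are rounded down to powers of 2.

In region I a box has volume of order $1/n$, and the claim is immediate.

In region II a box has side at most $H$, since $NH^d=ab\ge1$. It contains $\asymp a^{-2}$ cubes of side $h$. Each holds two points of a given population with probability at least $ca^2$.

In region VI a box contains $\asymp(ab)^{-2}$ cubes of side $H$. Each of these contains $\asymp b/a$ cubes of side $h$. It therefore holds a close pair of a given population with probability at least $cab$, and a pattern with probability at least $c(ab)^2$.

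In region V a box contains $\asymp(ab)^{-2}$ cubes of side $h$. Each half of such a cube contains $\asymp a/b$ cubes of side $H/2$, and each of those holds a point of both populations with probability at least $cb^2$. Both halves succeed with probability at least $c(ab)^2$.

In regions III and IV put $\bar a=\min(a,1)$, so that $N=n\bar a^4b$. Split each process into two independent halves. A box contains $\asymp(\bar a^5b)^{-1}$ cubes of side $(\bar a/n)^{1/d}\le h$. In each cube the first halves supply $X_1,X_2$ with probability at least $c(\bar a/b)b^2$. The second halves supply the other four points with probability at least $c\bar a^4$. □

The next lemma is a variant of an approximation argument of Arias-Castro *et al.* (2018).

**Lemma 6** *Every difference $\Delta$ allowed in $\mathcal P_1(r)$ satisfies $\ell^d\sum_J\inf_J\Delta^2\ge c\|\Delta\|_2^2-C\rho^2$.*

**Proof** If $s=\infty$, then $\inf_J|\Delta|\ge|\Delta(x)|-\|\Delta\|_2/2$ for $x\in J$, and the triangle inequality in $L_2$ gives the claim.

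Let $s<\infty$. On the unit cube, the gradient of a polynomial $P$ of degree less than $s$ is bounded by $C\sup|P|$. Hence there is a fixed power of two $M$ such that $|P|\ge\frac12\sup|P|$ on one of the dyadic subcubes of side $1/M$. On a dyadic cube $J'$ of side $M\ell$, the function $\Delta$ is within $C\ell^s\le C\rho$ of its Taylor polynomial. So some block $J\subset J'$ has $\inf_J|\Delta|\ge\frac12\sup_{J'}|\Delta|-C\rho$, and thus $\inf_J\Delta^2\ge\frac18\sup_{J'}\Delta^2-C\rho^2$. Sum over $J'$. □

### 6.2 Preliminary results for the lower bound

We construct priors under which a change in one variance function is almost invisible unless the design contains a rare cluster. The general scheme is that of Aronow and Lopatto (2026). They match density-weighted moments through signed corrections in product form, patch local perturbations with a squared partition of unity, and reweight the prior by the total mass of the density. Bounded coefficients with Gaussian moments come from Wang *et al.* (2008) and Shen *et al.* (2020). The final mixture over signs is Ingster's (Ingster and Suslina, 2003). The ingredients specific to our problem are the corrections in Lemma 9 and the two-scale prior in Lemma 10.

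For power series in $z$, the symbol $\equiv$ means equality of all terms of degree at most $q$. The fixed integer $q\ge2$ will be chosen later.

**Lemma 7** *Let $P_+,P_-,P_0$ be mixtures of laws $N_p(\mu,\mathrm{Id}+V)$ with $p\le K$, $\|\mu\|\le\tau$ and $\|V\|\le\tau^2$, where $\tau$ is small enough. Suppose that one component of $P_0$ has weight at least $c$. Suppose also that the moment generating functions satisfy $M_\pm(z)\equiv M_0(z)\exp(\pm z'Dz/2)$, with $\|D\|\le1$. Write $dP_\pm/dP_0=1\pm\eta_1+\eta_2$. Then*
$$\|\eta_i\|_{L_2(P_0)}\le C(\|D\|^i+\tau^q),\qquad i=1,2,$$
*where $C$ depends only on $K$, $q$ and $c$.*

**Proof** An affine change of variables turns the given component into the standard normal law $P_*$. It preserves the hypotheses, with $\tau$ and $\|D\|$ multiplied by bounded factors. Since $P_0\ge cP_*$, it suffices to bound in $L_2(P_*)$ the $P_*$-densities of $(P_+-P_-)/2$ and $(P_++P_-)/2-P_0$.

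For a linear combination $P$ of the mixtures, write $G(z)=M(z)e^{-\|z\|^2/2}=\sum_{\mathbf r}G_{\mathbf r}z^{\mathbf r}$. Parseval's identity for Hermite polynomials gives
$$\|dP/dP_*\|^2_{L_2(P_*)}=\sum_{\mathbf r}\mathbf r!\,G_{\mathbf r}^2.$$
Replacing every $(\mu,V)$ by $(\mu/(2\tau),V/(2\tau)^2)$ multiplies the coefficients of degree $r$ by $(2\tau)^{-r}$. The resulting mixtures have bounded $L_2(P_*)$ norms, because $\|\mu\|\le1/2$ and $\|V\|\le1/4$ in every component. Hence the degrees above $q$ contribute at most $C\tau^{2q}$ to the original sum.

Up to degree $q$, the two combinations have the series $G_0\sinh(z'Dz/2)$ and $G_0\{\cosh(z'Dz/2)-1\}$, where $G_0$ is the series of $P_0$. Their coefficients are $O(\|D\|)$ and $O(\|D\|^2)$. □

**Cells.** From now on $k=2$. In region VI put $R=H$. In the other regions put $R=n^{-1/d-\gamma}$, where $\gamma>0$ is so small that

- $h=o(R)$ in regions II, IV and V;
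- $H=o(R)$ in regions III, IV and V;
- $a^3n^{4d\gamma}\le b$ in region V.

In all cases $NR^d\to0$. Put $N'=Nn^{4d\gamma}$ in region IV and $N'=N$ elsewhere.

The *cells* are the cubes $Q=R(u+[-1,1)^d)$, $u\in\mathbb Z^d$, that meet $[0,1]^d$. Every point of $[0,1]^d$ lies in $2^d$ cells. Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_u\varphi^2(\cdot-u)=1$, and put $\varphi_Q(x)=\varphi(x/R-u)$.

A *configuration* $\mathbf x$ is a list of $p\ge0$ points $x_i\in Q\cap[0,1]^d$ with labels $j_i\in\{1,2\}$. A *witness* is a subset of a configuration of the following kind.

- Region I: one point.
- Region II: two points within $4h$ of each other.
- Region III: two points within $2H$ of each other.
- Regions IV and V: either of the following, with $\Lambda=256n^\gamma h^2$.
  - (W1) Four points joined by a tree with two edges of length at most $4H$ and one of length at most $4h$.
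  - (W2) Two points with different labels within $2H$ of each other, each with an *escort* of its own label. An escort is one further point within $\Lambda/R$, or two further points whose distances to the escorted point have product at most $\Lambda$.
- Region VI: for each label, two points with that label within $2h$ of each other.

If the design densities are bounded by $L$, then
$$E(\text{number of witnesses in a cell})\le CN'R^d.\tag{4}$$
Indeed, in regions I, II, III and VI the expectation is at most a constant times $nR^d$, $nR^da$, $nR^db$ and $(nR^da)^2$, respectively. Each of these equals $NR^d$. For (W1) it is at most $CnR^dab^2$. The expected number of escorts of a given location is at most
$$Cn(\Lambda/R)^d+Cn^2\Lambda^d\log n\le Ca^2n^{2d\gamma},$$
so (W2) contributes at most $CnR^da^4bn^{4d\gamma}$. Table 1 and the choice of $\gamma$ now give (4).

**Local parameters.** Fix $c_1\in(0,1)$ with $\{(1+c_1)/(1-c_1)\}^{2^d}\le L$. Let $\Theta$ be the set of $\theta=(g,m,w)$, with $g=(g_1,g_2)$ and $m=(m_1,m_2)$, such that
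$$|g_j-1|\le c_1,\qquad\|m_j(R\,\cdot)\|_{(\alpha)}\le R^\alpha,\qquad\|w(R\,\cdot)\|_{(\beta)}\le R^\beta,\tag{5}$$
the norms being taken on $\mathbb R^d$. These functions will perturb the designs, the means and the common variance. For $z\in\mathbb R^p$ put
$$g(\mathbf x)=\prod_ig_{j_i}(x_i),\qquad F_\theta(\mathbf x,z)=g(\mathbf x)\exp\Big\{\sum_iz_im_{j_i}(x_i)+\frac12\sum_iz_i^2w(x_i)\Big\}.$$

For fixed $p$, a *multiplier* is a countable sum $\sum_\lambda c_\lambda\prod_{i\le p}G_{\lambda i}(x_i,j_i)$, with measurable $|G_{\lambda i}|\le1$ and $\sum|c_\lambda|\le C$. A quadratic form in $z$ is *admissible* if it is obtained from such a sum by multiplying each term by a factor
$$\sum_iz_i^2w(x_i)\qquad\text{or}\qquad\Big\{\sum_iz_im_{j_i}(x_i)\Big\}\Big\{\sum_iz_i\tilde m_{j_i}(x_i)\Big\},\tag{6}$$
where $w,m,\tilde m$ may depend on $\lambda$ and obey (5). Multipliers are closed under a bounded number of sums and products. Admissible forms are closed under a bounded number of sums and under multiplication by multipliers. Indicators of labels are multipliers, so admissibility can be checked for each vector of labels separately.

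**Lemma 8** *Fix $K$ and $q$. Let $\Gamma(\mathbf x,z)$ be admissible for each $1\le p\le K$, zero for $p=0$, and invariant under permutations of the triples $(x_i,j_i,z_i)$. There are a constant $t_0>0$ and countably supported probability measures $\pi_t$ on $\Theta$, $|t|\le t_0$, such that $\pi_0\{(1,0,0)\}\ge1/2$ and, for all configurations with $p\le K$,*
$$\int F_\theta\,d\pi_t\equiv e^{-t\Gamma/2}\int F_\theta\,d\pi_0.\tag{7}$$

**Proof** Call a function *representable* if it is $\equiv\sum c_\lambda F_{\theta_\lambda}$ simultaneously for all $p\le K$, with $\theta_\lambda\in\Theta$ and $\sum|c_\lambda|\le C$.

*Step 1.* Suppose that $\theta$ obeys (5) with the right-hand sides multiplied by a constant, so that $g$ may be negative. Then $\theta(u)=(1+u(g-1),um,uw)$ lies in $\Theta$ for $0\le u\le c$. The truncation of $F_{\theta(u)}$ at degree $q$ in $z$ is a polynomial in $u$ of degree at most $K+q$. Lagrange extrapolation to $u=1$ shows that $F_\theta$ is representable. Since
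$$F_{(g,m,w)}F_{(\tilde g,\tilde m,\tilde w)}=F_{(g\tilde g,\,m+\tilde m,\,w+\tilde w)},$$
a product of two representable functions is representable.

*Step 2.* Take one term of $\Gamma$ for a given $p$, with factors $G_1,\dots,G_p$, and consider
$$\theta=\Big(\sum_{l\le p}u_lG_l,\ y_1m+y_2\tilde m,\ y_3w\Big),\qquad u_l,y_l\in[0,1].$$
The truncation of $F_\theta$ is a polynomial of bounded degree in $(u,y)$. Its coefficients are fixed linear combinations of its values on a finite grid, so they are representable by Step 1.

The coefficient of $u_1\cdots u_p$ in $g(\mathbf x)$ vanishes unless $\mathbf x$ has exactly $p$ points. In that case it is the sum of $\prod_iG_{\sigma(i)}(x_i,j_i)$ over all permutations $\sigma$. The coefficients of $y_3$ and $y_1y_2$ in the exponential are the forms (6), up to a factor $1/2$ in the first. Thus the symmetrization of each term is representable, with a uniform bound. Since $\Gamma$ equals its symmetrization, $\Gamma$ is representable.

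*Step 3.* For $\theta\in\Theta$ and $1\le r\le q$, choose a countably supported signed measure $\mathcal K_r(\theta,\cdot)$ that represents $F_\theta(-\Gamma/2)^r/r!$. By Steps 1 and 2, the kernel $\mathcal K=\sum_r|\mathcal K_r|$ has mass at most a constant $C_1\ge1$, uniformly in $\theta$. Let $\pi_0$ be the normalization of
$$\sum_{i\ge0}(2C_1)^{-i}\,\delta_{(1,0,0)}\mathcal K^i.$$
This sum has mass at most 2, so the atom at $(1,0,0)$ has weight at least $1/2$. Also $\pi_0\mathcal K\le2C_1\pi_0$. Therefore
$$\pi_t=\pi_0+\sum_{r=1}^qt^r\,\pi_0\mathcal K_r$$
is nonnegative for $|t|\le1/(2C_1)$, and it satisfies (7). The case $p=0$ of (7) shows that it has mass 1. □

**Lemma 9** *In regions I–V, for each fixed $K$, there is a form*
$$\Gamma=\rho\sum_{i:j_i=1}\bar\omega_i(\mathbf x)z_i^2,\qquad0\le\bar\omega_i\le1,$$
*that satisfies the hypotheses of Lemma 8 and has all $\bar\omega_i=1$ when $\mathbf x$ contains no witness.*

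**Proof** *Step 1: basic forms.* Let $\psi$ be smooth and even, with $0\le\psi\le1$, $\psi(x)=1$ for $|x|\le1$ and $\psi(x)=0$ for $|x|\ge2$. Put
$$\psi_r^{il}=\psi\{(x_i-x_l)/r\},\qquad z_{i,r}=\sum_{u:j_u=j_i}\psi_r^{iu}z_u.$$
For $r<1/2$, extend $\psi(\cdot/r)$ with period 2 in each coordinate. Its Fourier coefficients are $(r/2)^d\hat\psi(\pi ru)$, $u\in\mathbb Z^d$, and $\hat\psi$ decreases rapidly. Hence
$$\psi_r^{il}=\sum_\lambda c_\lambda e_\lambda(x_i)e_\lambda(x_l),\qquad\sum_\lambda|c_\lambda|(1+r\nu_\lambda)^M\le C_M\ \text{ for every }M,$$
where $e_\lambda$ is a sine or cosine whose frequency has norm $\nu_\lambda$.

A product $e$ of at most $K$ such functions, with frequency norms adding up to $\nu$, satisfies for $r\le R$
$$\|r^\alpha e(R\,\cdot)\|_{(\alpha)}\le Cr^\alpha(1+R\nu)^\alpha\le CR^\alpha(1+r\nu)^\alpha.$$
The same holds with $\beta$ in place of $\alpha$. Substituting the expansion and using $\rho=H^\beta=h^{2\alpha}$, we obtain three facts.

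- (F1) Each $\psi_r^{il}$ is a multiplier.
- (F2) If $H\le R$, then $\rho\sum_iz_i^2\prod_{l\in\mathcal U}\psi_H^{il}$ is admissible for every set of indices $\mathcal U$.
- (F3) If $r,r'\le R$ and $rr'\ge h^2$, then $\rho z_{i,r}z_{l,r'}$ is admissible.

*Step 2: single points.* We construct multipliers $\omega_i\in[0,1]$ such that $\rho\omega_iz_i^2$ is admissible. In regions I and III take $\omega_i=0$. In the other regions let
$$\omega_i^0=\prod_{u\ne i,\ j_u=j_i}(1-\psi_{2h}^{iu}).$$
Where $\omega_i^0\ne0$ we have $z_{i,h}=z_i$, so $\rho\omega_i^0z_i^2$ is admissible by (F3). Moreover $\omega_i^0=1$ unless another point with the same label lies within $4h$ of $x_i$. In region II take $\omega_i=\omega_i^0$.

In regions IV and V, let $\mathcal S$ be the set of radii $r=hn^{-u\gamma}$, $u=0,1,\dots$, for which $r'=8h^2/r$ is at most $R$. Its cardinality is bounded. For $r\in\mathcal S$ and $l\ne i$ with $j_l=j_i$, put
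$$\omega_{ilr}=(1-\psi_{2r}^{il})\,\psi_{4h}^{il}\prod_{u\ne i,l,\ j_u=j_i}(1-\psi_{4r'}^{iu})\prod_{u\ne l}(1-\psi_{2H}^{lu}).$$
Suppose that $\omega_{ilr}\ne0$. Then $2r<|x_i-x_l|<8h\le r'$. The other points with this label are farther than $4r'$ from $x_i$, hence farther than $3r'$ from $x_l$. No other point lies within $2H$ of $x_l$. Thus $z_{i,r}=z_i$, $z_{l,r}=z_l$ and $z_{i,r'}=z_i+z_l$, and so
$$z_i^2=(z_{i,r}-z_{l,r})\,z_{i,r'}+\sum_uz_u^2\psi_H^{ul}.$$
By (F2) and (F3), $\rho\omega_{ilr}z_i^2$ is admissible. Take
$$\omega_i=1-(1-\omega_i^0)\prod_{l,r}(1-\omega_{ilr}).$$
Every term in the expansion of $\omega_i$ has a factor $\omega_i^0$ or $\omega_{ilr}$, so $\rho\omega_iz_i^2$ is admissible.

*Step 3: the common variance.* In regions I and II put $\Pi_i=0$. In regions III–V put
$$\Pi_i=\prod_{l:j_l=2}\{1-(1-\omega_l)\psi_H^{il}\}.$$
Expanding the product and using (F2) shows that $\rho\sum_i\Pi_iz_i^2$ is admissible. If $j_i=2$, the factor with $l=i$ equals $\omega_i$. The term $\rho\Pi_iz_i^2$ is then admissible by Step 2, and we subtract it. If $j_i=1$, we add the admissible term $\rho\omega_i(1-\Pi_i)z_i^2$. The result is a permutation invariant admissible form of the stated type, with
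$$1-\bar\omega_i=(1-\omega_i)(1-\Pi_i).$$

*Step 4: witnesses.* Suppose that $\bar\omega_i<1$. In regions I–III a witness is immediate from the definitions.

In regions IV and V we have $\omega_i<1$, and some point $x_l$ with label 2 and $\omega_l<1$ lies within $2H$ of $x_i$. Let $x_{i'}$ and $x_{l'}$ be the nearest neighbours of $x_i$ and $x_l$ with the same respective labels. They lie within $4h$ of $x_i$ and $x_l$.

Suppose that another point $x_u$ lies within $4H$ of $x_{i'}$. If $u\in\{i,l,l'\}$, the edges $il$, $ll'$ and $i'u$ give (W1). Otherwise the edges $il$, $ii'$ and $i'u$ do. The same argument applies to $x_{l'}$. So we may assume that neither neighbour has another point within $4H$.

Let $d_1=|x_i-x_{i'}|$. Let $d_2$ be the minimum of $R$ and the distances from $x_i$ to the remaining points with its label. Suppose that $d_1d_2>\Lambda$, and take the largest $r=hn^{-u\gamma}$ not exceeding $d_1/4$. Then $r>n^{-\gamma}d_1/4$, and hence
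$$r'<32n^\gamma h^2/d_1<d_2/8.$$
So $r\in\mathcal S$ and every factor of $\omega_{ii'r}$ equals 1, which contradicts $\omega_i<1$. Therefore $d_1d_2\le\Lambda$, and $x_i$ has an escort. So does $x_l$, and we have (W2). □

We now turn to the responses in a cell. Given a function $\chi$ with $|\chi|\le1$, a number $t$ and a parameter $\theta$, let $Z$ have independent coordinates
$$Z_i\sim N\Big(\chi(x_i)m_{j_i}(x_i),\ 1+\chi^2(x_i)\big[w(x_i)+t\rho\mathbf 1\{j_i=1\}\big]\Big).\tag{8}$$
For a prior $\pi_t$, let $P_t^{\mathbf x}$ be the mixture of these laws with mixing measure proportional to $g(\mathbf x)\pi_t(d\theta)$.

**Lemma 10** *In every region there are a constant $t_0>0$, a class of "regular" configurations and, for each cell, countably supported priors $\pi_t$, $|t|\le t_0$, with the following properties.*

*(i) Under $\pi_t$, (5) holds with its last two right-hand sides multiplied by a constant.*

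*(ii) With probability tending to 1, uniformly over design densities bounded by $L$, the configurations in all cells are regular.*

*(iii) For regular $\mathbf x$, the integral $\int g(\mathbf x)\,d\pi_t$ does not depend on $t$.*

*(iv) For regular $\mathbf x$, there are laws $\tilde P_t$ within total variation distance $Cn^{-2}$ of $P_t^{\mathbf x}$ such that $d\tilde P_{\pm t}/d\tilde P_0=1\pm\eta_1+\eta_2$, with*
$$\|\eta_i\|_{L_2(\tilde P_0)}\le C|t\rho|^i\,\mathbf 1\{\mathbf x\text{ contains a witness}\}+C/n,\qquad i=1,2.$$

**Proof** *Regions I–V.* Choose $K$ with $R^{-d}(nR^d)^{K+1}\to0$, and call $\mathbf x$ regular if $p\le K$. A union bound gives (ii). Let $\tau=C(R^\alpha+R^{\beta/2}+\rho^{1/2})$, and choose $q$ with $\tau^q\le1/n$. Take the priors given by Lemmas 8 and 9. Then (i) holds, and (iii) is (7) at $z=0$.

Replace $z_i$ by $\chi(x_i)z_i$ in (7), and include the term $t\rho$ of (8). The moment generating functions of $P_t^{\mathbf x}$ then satisfy
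$$M_t(z)\equiv M_0(z)\exp\Big\{\frac{t\rho}2\sum_{i:j_i=1}\chi^2(x_i)(1-\bar\omega_i)z_i^2\Big\}.$$
The component $\theta=(1,0,0)$ of $P_0^{\mathbf x}$ has weight at least $(1+c_1)^{-K}/2$. Lemma 7 gives (iv), with $\tilde P_t=P_t^{\mathbf x}$.

*Region VI.* Here a cell may contain many points, and we construct the priors directly. Define *small cubes* $I$ and functions $\varphi_I$ as we did for cells, with $h$ in place of $R$. Call a point of $\mathbf x$ *paired* if it shares a small cube with another point of $\mathbf x$ with the same label.

Choose integers $K_1,K_2$ such that $h^{-d}a^{K_1}\to0$ and $H^{-d}(ab)^{K_2}\to0$. By a union bound, with probability tending to 1 no small cube holds $K_1$ points, and no cell holds $K_2$ disjoint pairs of points at distance at most $2h$. Every paired point shares a small cube with a member of a maximal family of disjoint pairs, where each pair has a common label and a common small cube. So each cell then has at most $K=2^{d+1}K_1K_2$ paired points. Call such configurations regular. This gives (ii).

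Choose $q$ with $\rho^{q/2}\le n^{-3}$. The invertibility of Vandermonde matrices provides the following objects, none of which depends on $n$.

- Take $K+1$ nodes, symmetric about 1 and close to 1. Let $\mu_r>0$ be the moments of the uniform law on them. For $U$ near 1 there is a probability law $\mathcal L_U$ on these nodes with mean 1 and moments $U\mu_r$ for $2\le r\le K$.
- Let $U$ be uniform on $2^dK+1$ such values. There is a function $\vartheta$ with $E\vartheta(U)=0$ and $E\{\vartheta(U)U^r\}=EU^r$ for $1\le r\le2^dK$.
- Let $\nu$ be uniform on $q+1$ points of $[1,2]$. There is a signed measure $\nu_t$ on these points with $\int P\,d\nu_t=\int P(y+t)\,\nu(dy)$ for all polynomials $P$ of degree at most $q$. It tends to $\nu_0=\nu$ as $t\to0$.

Draw $U$. Given $U$, draw independently $V_I\sim\mathcal L_U$ for the small cubes that meet the cell, and
$$y\sim\nu+\vartheta(U)(\nu_t-\nu).$$
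This is a probability law if $|t|\le t_0$, for a small $t_0\le1$. Independently, draw i.i.d. finitely supported variables $\zeta_{jI}$ that share their first $q$ moments with $N(0,1)$; Gauss quadrature provides such a law. With $y_1=y-t$ and $y_2=y$, put
$$g_1(x)=\prod_{I\ni x}V_I,\qquad g_2=1,\qquad m_j=(\rho y_j)^{1/2}\sum_I\zeta_{jI}\varphi_I,\qquad w=-\rho y.$$
Since $\rho^{1/2}=h^\alpha$, $h\le R$ and $\rho=R^\beta$, property (i) holds if the nodes are close enough to 1. The law of $g$ is free of $t$, which gives (iii).

Let $\mathbf x$ be regular, and let $r\le2^dK$ be the number of small cubes that hold at least two of its points with label 1. Then $E\{g(\mathbf x)\mid U,y\}$ is proportional to $U^r$. After weighting by $g(\mathbf x)$, the law of $y$ is therefore
$$\nu+\frac{E\{\vartheta(U)U^r\}}{EU^r}(\nu_t-\nu)=\begin{cases}\nu,&r=0,\\ \nu_t,&r\ge1.\end{cases}$$
The $\zeta_{jI}$ keep their law and remain independent of $y$.

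Define $\tilde P_t$ by replacing the $\zeta_{jI}$, one at a time, by standard normal variables. At most $2^dn$ of them affect $Z$. Each shifts a Gaussian vector, with variances at least $1/2$, along a vector of length at most $C\rho^{1/2}$. By Taylor's formula in $L_1$ for the shifted density, one replacement costs at most $C\rho^{q/2}$ in total variation. The total cost is at most $Cn^{-2}$.

Under $\tilde P_t$ and given $y$, the vector $Z$ is centred Gaussian. All its variances equal 1, because $\sum_I\varphi_I^2=1$ on the cell. The unpaired coordinates are standard normal and independent of everything else, so they may be dropped. The at most $K$ paired coordinates have covariance matrix
$$\mathrm{Id}+\rho\{(y-t)\mathsf C_1+y\mathsf C_2\}.$$
Here $\mathsf C_j$ has entries $\chi(x_i)\chi(x_l)\sum_I\varphi_I(x_i)\varphi_I(x_l)$ when $i\ne l$ and $j_i=j_l=j$, and zeros elsewhere.

If $r=0$, then $\mathsf C_1=0$ and $\tilde P_t=\tilde P_0$. If $r\ge1$, the definition of $\nu_t$ gives
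$$M_t(z)\equiv M_0(z)\exp(t\rho z'\mathsf C_2z/2),$$
and $\mathsf C_2=0$ unless there is a witness. Each component of $\tilde P_0$ has weight $1/(q+1)$. Lemma 7 with $\tau=C\rho^{1/2}$ gives (iv). □

### 6.3 Proofs of main results

**Proof of Theorem 1** Let $i_u$ be the indicator that interval $u$ is complete, and let $x_u=u/M_n$. For every continuous $G$,
$$\sup_x\Big|\frac1n\sum_{u\le M_nx}i_uG(x_u)-\int_0^xf_*G\Big|\xrightarrow{P}0.\tag{9}$$
To see this, take $G\ge0$. The averages of $f_j$ over the intervals converge to $f_j$ in $L_1$, so the Poisson approximation to the binomial law gives convergence of the expectations. Moving one covariate changes at most two indicators, so the variances are $O(1/n)$ by the Efron–Stein inequality. Monotonicity in $x$ gives uniformity.

(a) Condition on the covariates $\mathbf X$. Since $2\alpha>1/2$ and $\beta>1/2$, uniformly over complete intervals,
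$$E(V_{ju}\mid\mathbf X)=\sigma_0^2(x_u)\{1+2n^{-1/2}\delta_j(x_u)\}+o(n^{-1/2}),$$
$$V_{ju}-E(V_{ju}\mid\mathbf X)=\sigma_0^2(x_u)\xi_{ju}+r_{ju}.$$
Here $\xi_{ju}=(\varepsilon-\varepsilon')^2/2-1$ is formed from the two errors involved and has variance $\{E(\varepsilon_j^4)+1\}/2$. The $r_{ju}$ are independent and centred, with variances tending to 0 uniformly. By Kolmogorov's inequality, their partial sums are uniformly $o_P(n^{1/2})$.

The vectors $(\xi_{ju}-\xi_{ku})_{j<k}$ are i.i.d. with covariance $\Omega$ and carry bounded weights, so Lindeberg's condition holds. The invariance principle and (9) give
$$n^{-1/2}\sum_{u\le M_nx}D_u\ \Rightarrow\ \Omega^{1/2}W\{\Psi(x)\}+2\int_0^xf_*\sigma_0^2(\delta_j-\delta_k)_{j<k}.$$
The weak law of large numbers and (9) give $n^{-1}\sum D_uD_u'\to\Psi(1)\Omega$ in probability. Brownian scaling and the continuous mapping theorem prove (a).

(b) If the $\delta_j$ are not all equal, then $\mu\ne0$. In the time scale $t=\Psi(x)/\Psi(1)$, the drift is a Lipschitz function $\tilde\mu$ with $\tilde\mu(0)=0$. For the critical value $c>0$, let $G(r)=P(\sup_{t\le1}\|W(t)+r\tilde\mu(t)\|\le c)$. By Anderson (1955), the centred Gaussian measure of a symmetric convex set does not increase as the set is shifted outwards along a ray. So $G$ is nonincreasing on $[0,\infty)$. It is real analytic by the Cameron–Martin formula, it is positive at 0, and it tends to 0. Hence it is strictly decreasing, and $G(1)<G(0)$.

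(c) By (9) and Kolmogorov's inequality, $n^{-1}\sum_{u\le M_nx}D_u$ converges in probability to $\int_0^xf_*(v_j-v_k)_{j<k}$. This limit is nonzero for some $x$, while $\sum D_uD_u'=O_P(n)$. □

**Proof of Theorem 2** If $d\le2$, replace $\alpha$ and $\beta$ by $\min(\alpha,1)$ and $\min(\beta,1)$. This changes the Hölder bounds by at most a constant factor. It changes neither the region nor $\kappa$, because Table 1 does not depend on $A$ when $A\le2$, or on $B$ when $B\le2$. So outside region I we may assume that $\alpha,\beta\le1$.

The Poisson sizes exceed the available data with probability tending to 0. We may therefore treat the subsamples as independent Poisson processes, and the $D_Q$ are then independent. By (A), $ED_Q^2\le C$.

Let $\Delta=v_1-v_2$. Given the covariates of a pattern, the mean of $D_Q$ is

- $\{\Delta(X_1)+\Delta(X_1')\}/2$ for four points,
- $\Delta(X_1)$ for six points,
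- the value of $\Delta$ at the centre of $Q$ in region I,

in each case up to $O(h^{2\alpha}+H^\beta)=O(\rho)$. In region I this uses Taylor's formula, the conditional independence of the three sets of responses, and the fact that a box has side at most $\min(h,H)$. By Lemma 5 and the intermediate value theorem,
$$ED_Q=p_Q\Delta(x_Q)+O(\rho),\qquad c\le p_Q\le1,$$
for some $x_Q$ in the closure of $Q$.

If $\inf_J|\Delta|>0$, then $\Delta$ has constant sign on $J$. So in all cases $|E\bar D_J|\ge c\inf_J|\Delta|-C\rho$. Put $u_n=EU_n=\ell^d\sum_J(E\bar D_J)^2$. Then $u_n\le C\rho^2$ under $H_0$, and Lemma 6 gives $u_n\ge c\|\Delta\|_2^2-C\rho^2$ under the alternative. Since $\mathrm{Var}(\bar D_J)\le C/(N\ell^d)$, (3) gives
$$\mathrm{Var}(U_n)\le\frac{Cu_n}N+\frac C{N^2\ell^d}\le C(u_n\rho^2+\rho^4).$$

Reject if $U_n>C_2\rho^2$ for some pair of populations. By Chebyshev's inequality, the type I error is at most $\epsilon/2$ for large $C_2$. The type II error is then at most $\epsilon/2$ whenever some $\|v_j-v_l\|_2$ exceeds a sufficiently large multiple of $\rho$. □

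**Proof of Theorem 3** By giving populations $2,\dots,k$ a common law and pooling them, we may take $k=2$. The errors are standard normal.

*Step 1: the models.* For $s<\infty$, let $\Phi_J$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to the block $J$ and supported in the concentric cube of side $\ell/2$. Since $NR^d\to0$ and $N\ell^d\ge c$, we have $R=o(\ell)$. So a cell meets at most one of these supports, and we *attach* it to that block. For $s=\infty$, use a single block with $\ell=1$ and $\Phi_J=1$; relation (3) still holds.

Put $\chi_Q=c_0\varphi_Q\sum_J\Phi_J$. Under the null hypothesis let all $t_Q=0$. Under the alternative fix $0<t\le t_0$, draw independent uniform signs $\xi_J$, and let $t_Q=t\xi_J$ for the cells attached to $J$. The other cells have $t_Q=0$. Given parameters $\theta_Q=(g_Q,m_Q,w_Q)$, define
$$G_j(x)=\prod_{Q\ni x}g_{Q,j}(x),\qquad f_j=G_j\Big/\int_{[0,1]^d}G_j,\qquad m_j=2^{-d/2}\sum_Q\chi_Qm_{Q,j},$$
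$$v_j=1+2^{-d}\sum_Q\chi_Q^2\big[w_Q+t_Q\rho\mathbf 1\{j=1\}\big].$$
Under the null hypothesis $v_1=v_2$. Under the alternative
$$v_1-v_2=2^{-d}c_0^2\,t\rho\sum_J\xi_J\Phi_J^2.$$
This difference has $L_2$ norm at least $cc_0^2t\rho$. It has $s$-Hölder norm at most $Cc_0^2$ if $s<\infty$, and it is constant if $s=\infty$.

The functions $\chi_Q(R\,\cdot)/c_0$ have bounded derivatives of each order, and the cells have bounded overlap. By Lemma 10(i), the choice of $c_1$ and $s\ge\beta$, Assumption (A) holds for a small constant $c_0$. The models thus lie in $\mathcal P_0$ and $\mathcal P_1(ct\rho)$, respectively.

*Step 2: the covariates.* Given $(t_Q)$, take the prior proportional to
$$\Big(\int G_1\Big)^{n_1}\Big(\int G_2\Big)^{n_2}\prod_Q\pi_{t_Q}(d\theta_Q).$$
Let $\mathbf x_Q$ be the configuration in $Q$. The joint law of the parameters and the covariates is proportional to
$$\prod_Qg_Q(\mathbf x_Q)\,\pi_{t_Q}(d\theta_Q)\ d\mathbf x.\tag{10}$$
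Let $\mathcal E$ be the event that all configurations are regular. By Lemma 10(ii), its probability is $1-o(1)$, uniformly in $(t_Q)$. By (10) and Lemma 10(iii), the law of the covariates given $\mathcal E$ is the same for every $(t_Q)$. At a cost of $o(1)$ in total variation, we may therefore draw the covariates from this common law under both hypotheses, independently of the signs.

*Step 3: the responses.* Fix covariates in $\mathcal E$. By (10), the $\theta_Q$ are conditionally independent given $(t_Q)$. The responses therefore have the law of $2^{-d/2}\sum_{Q\ni x_i}Z_{Q,i}$, where the $Z_Q\sim P_{t_Q}^{\mathbf x_Q}$ are independent and are defined with $\chi=\chi_Q$. So it suffices to compare the laws of the whole family $(Z_Q)$. At most $2^dn$ cells are nonempty, and passing to the laws $\tilde P$ of Lemma 10(iv) costs $O(1/n)$. Unattached cells have the same law under both hypotheses, and different blocks are independent.

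For one block, sum over its attached cells to define
$$\Sigma_1=\sum\|\eta_1\|^2,\qquad\Sigma_2=\sum\|\eta_2\|^2,\qquad\Sigma_{12}=\sum\langle\eta_1,\eta_2\rangle,$$
with norms and inner products in $L_2(\tilde P_0)$. Let $\xi,\xi'$ be independent uniform signs. The second moment of the likelihood ratio of the block is
$$E\prod_Q\big(1+\langle\xi\eta_1+\eta_2,\xi'\eta_1+\eta_2\rangle\big)\le E\exp\{\xi\xi'\Sigma_1+(\xi+\xi')\Sigma_{12}+\Sigma_2\},$$
because every factor is nonnegative.

Suppose that $\Sigma_1,\Sigma_2\le1$. Since $\Sigma_{12}^2\le\Sigma_1\Sigma_2$, the exponent is bounded by 4, and a second order expansion bounds the right side by $1+C(\Sigma_1^2+\Sigma_2)$. The squared Hellinger distance is at most the chi-square divergence and at most 2. So it is at most $C(\Sigma_1^2+\Sigma_2)$ whatever the values of $\Sigma_1$ and $\Sigma_2$.

Let $W_J$ be the number of cells attached to $J$ that contain a witness. Squared Hellinger distances are subadditive over independent blocks. By Lemma 10(iv), their total is at most
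$$Ct^4\rho^4\sum_JW_J^2+C/n.$$

*Step 4: conclusion.* Witnesses in disjoint cells use disjoint sets of observations. Given the densities, (4) therefore bounds the probability that two disjoint cells both contain a witness by $C(N'R^d)^2$. A block has at most $C(\ell/R)^d$ attached cells, and each cell meets a bounded number of others. Hence
$$EW_J^2\le C\{N'\ell^d+(N'\ell^d)^2\}.$$
Conditioning on $\mathcal E$ at most doubles this expectation. By (3), the expected squared Hellinger distance is at most
$$Ct^4\rho^4(N'+N'^2\ell^d)+o(1)\le Ct^4(N'/N)^2+o(1).$$
The total variation distance between the two mixtures is thus at most $Ct^2N'/N+o(1)$, and
$$\mathcal R_n(ct\rho)\ge1-Ct^2N'/N-o(1).$$

Outside region IV we have $N'=N$, and a small constant $t$ proves (a). In region IV take $t=n^{-3d\gamma}$. Then $t^2N'/N=n^{-2d\gamma}\to0$ and the separation is $cn^{-\kappa-3d\gamma}$. Since $\gamma$ can be arbitrarily small, this proves (b). □
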